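# The Easiest Smooth Problems in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Label complexity bounds for active learning often scale with the disagreement coefficient, which Friedman showed to be finite for smooth problems. We ask how small it can be. Fix a compact $m$-dimensional manifold $H$ of hypotheses, and let $\Theta(H)$ be the infimum of the coefficient over all smooth problems parametrized by $H$. We determine $\Theta(H)$ exactly when $m\le 3$, and to first order when $m$ is large. The answer depends on topology. It is $3$ for the torus and the Klein bottle, and $\frac52(\sqrt5-1)$ for every other closed surface. It is $3(\sqrt5-1)$ for every closed 3-manifold, and $2\sqrt m+O(m^{0.27})$ in general. In particular, linear separators under the uniform distribution are not the easiest problem on their own hypothesis space.

## 1 Introduction

Many active learning algorithms request a label only when the hypotheses still under consideration disagree about it [CAL94]. Their standard analysis uses the disagreement coefficient [Han07], which compares the size of the disputed region with the error of those hypotheses.

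Friedman [Fri09] proved that the limiting coefficient of a smooth problem with $m$ parameters is at most $2m^{3/2}$, and suggested that it commonly equals $2m$. He allowed the parameters to range over a manifold, such as a sphere or a rotation group, and used compact manifolds to obtain bounds that hold for all targets at once. In his upper bound, and in its improvement by Mahalanabis [Mah11], only the dimension of the manifold matters.

In this paper we ask the opposite question, which seems not to have been considered. Given the manifold of hypotheses, how small can the coefficient be made by choosing the instance space, the distribution and the classifiers? We give the exact answer for every closed manifold of dimension at most three, and the asymptotic answer for all closed manifolds of high dimension.

The idea is that a smooth problem puts a norm on each tangent space, and the limiting coefficient is an invariant of that norm. With two parameters the best unit ball is a regular hexagon. A sphere cannot be combed with hexagons, so somewhere the norm must be worse. We show that it must become as bad as a regular decagon, and need become no worse.

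Section 2 gives the definitions and reviews earlier work. Section 3 states the main theorem and proves the lower bounds. Section 4 develops the constructions, Section 5 completes the proof, and Section 6 lists open questions.

## 2 Active Learning and the Disagreement Coefficient

A learning problem consists of an instance space $X$, a distribution $P$ on $X$, and a class $C$ of subsets of $X$. Put $d(c,c')=P[c\Delta c']$, and let $B(c,r)$ be the closed ball of radius $r$ in $C$. For $V\subseteq C$, let $DIS(V)$ be the set of instances lying in some but not all members of $V$. The disagreement coefficients are

$$\theta_c=\sup_{r>0}\frac{P[DIS(B(c,r))]}{r},\qquad \overline\theta_c=\limsup_{r\to0}\frac{P[DIS(B(c,r))]}{r},\qquad \theta(C)=\sup_{c\in C}\theta_c .$$

Up to logarithms, the standard bound for the algorithm of [CAL94] is linear in $\theta_c$, and Hanneke's agnostic bound [Han07] is quadratic in $\theta(C)$. Throughout, "easy" refers to these coefficients. We make no claim about the label complexity of optimal algorithms.

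For smooth problems, Mahalanabis [Mah11] showed that $\overline\theta_c=O(m)$. The usual example of a small coefficient is the class of homogeneous linear separators under the uniform distribution, where it has order $\sqrt m$ [Han07].

Much is known about a *single* target, although in other language. Lemma 3 below identifies $\overline\theta_c/2$ with the total sensitivity of an $m$-dimensional subspace of $L^1$. This quantity is at most $m$ by Lewis's change of density [Lew78], and at least of order $\sqrt m$ [WY23]. The finer lower bound

$$\gamma_m=\frac{2m\,(1+\sqrt{m+2})}{m+\sqrt{m+2}}\ \ge\ 2\sqrt m$$

for $\overline\theta_c$ is a form of the inequality of König and Tomczak-Jaegermann for projection constants and 1-summing norms [KT90, KT94], which has short proofs in [BC20, DL23]. For $m=2$ it is Gołąb's theorem on the perimeter of a unit circle [Goł32]. We claim no novelty for these inequalities. Topological obstructions to continuous fields of convex bodies are also classical [Gro67, Man70, BIT10].

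Our contributions concern all targets together. They are the exact cost of the obstruction on surfaces, a bound on its cost in every dimension, and a construction that turns a field of norms into a learning problem with control at every radius.

## 3 Smooth Hypothesis Classes on a Manifold

Let $H$ be a compact connected smooth manifold of dimension $m$, without boundary. A *smooth problem on $H$* consists of a compact subset $X$ of a Riemannian manifold $M$, a distribution with continuous positive density $p$ on $X$, and a $C^1$ function $f:M\times H\to\mathbb R$. The hypotheses and their boundaries are

$$c(h)=\{x\in X: f(x,h)\le0\},\qquad \Sigma_h=\{x\in X: f(x,h)=0\}.$$

We write $d(h,h')$ for $d(c(h),c(h'))$. We require the three conditions of [Fri09], with the role of $\partial X$ made explicit.

**Assumption 1**

- *Transversality: $\nabla_xf\ne0$ on $\Sigma_h$, and $\Sigma_h\cap\partial X$ has zero surface measure.*
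- *Non-degeneracy: for each nonzero $v\in T_hH$, we have $\nabla_hf\cdot v\neq0$ at some point of $\Sigma_h$ interior to $X$.*
- *No clones: $d(h,h')>0$ whenever $h\ne h'$.*

**Definition 1** *$\Theta(H)$ is the infimum of $\theta(C)$ over all smooth problems on $H$.*

Lines through the origin are *equiangular* if all pairs meet at the same angle. In $\mathbb R^m$ there are at most $L=m(m+1)/2$ such lines, and this number is attained for $m=2,3,7,23$ [LS73].

**Theorem 2** *The circle has $\Theta=2$. For $m\ge2$ the following hold.*

1. *If $m=2$, then $\Theta(H)=3$ when the Euler characteristic $\chi(H)$ is zero, and $\Theta(H)=\frac52(\sqrt5-1)$ otherwise.*
2. *If $m=3$, then $\Theta(H)=3(\sqrt5-1)$.*
3. *In every dimension, $\gamma_m\le\Theta(H)\le2\sqrt m+O(m^{0.27})$, with an absolute implied constant.*
4. *$\Theta(H)=\gamma_m$ if and only if, for some continuous Riemannian metric, $H$ carries a continuous field of unordered sets of $L$ equiangular tangent lines.*

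*The value of $\Theta(H)$ is unchanged if $\theta(C)$ is replaced by $\sup_c\overline\theta_c$.*

We prove the lower bounds first, starting with one target.

### 3.1 A Single Target

Call a norm $N$ on an $m$-dimensional space an *$L^1$ norm* if $N(v)=\int|a\cdot v|\,d\mu(a)$ for some measure $\mu$ on the dual space. Let $N^*(a)=\max\{a\cdot v:N(v)\le1\}$, and define

$$\vartheta(N)=2\int N^*(a)\,d\mu(a).$$

By Lemma 11, in the appendix, $\vartheta$ does not depend on the choice of $\mu$ and is continuous in $N$. It is invariant under linear isomorphisms, including scaling, and it equals $2$ when $m=1$. A *field* on $H$ is a family of $L^1$ norms $N_h$ on the spaces $T_hH$ which is continuous on the tangent bundle.

The next lemma is an exact form of the linearization in [Fri09].

**Lemma 3** *For a smooth problem, let $d\sigma_h=p\,dS/|\nabla_xf|$, where $dS$ is surface measure on $\Sigma_h$. Then*

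$$N_h(v)=\int_{\Sigma_h}|\nabla_hf\cdot v|\,d\sigma_h$$

*is a field, and $\overline\theta_{c(h)}=\vartheta(N_h)$.*

**Proof:** Fix $h$ and a chart around it. Cover $\Sigma_h$ by finitely many coordinate patches $(y,t)$ in which $t=f(x,h)$, and take a partition of unity. In each patch the density, extended by zero outside $X$, is bounded and is continuous at $(y,0)$ for almost every $y$. Dominated convergence gives, for continuous $\alpha,\beta\ge0$,

$$P[-r\alpha(x)\le f(x,h)\le r\beta(x)]=r\int(\alpha+\beta)\,d\sigma_h+o(r).\tag{1}$$

For $h'$ near $h$, the zero set of $f(\cdot,h')$ in these patches is a $C^1$ graph $t=\tau(y,h')$. Dominated convergence therefore also shows that $N_h$ is continuous in $h$. It is a norm by non-degeneracy.

Put $a(x)=\nabla_hf(x,h)$. Uniformly on $X$,

$$f(x,h+v)=f(x,h)+a(x)\cdot v+o(|v|).$$

Apply (1) along any sequence $v\to0$ whose directions converge. This gives $d(h,h+v)=N_h(v)+o(|v|)$. In particular $d$ is continuous, so by compactness and the absence of clones, small balls about $h$ lie in the chart. Hence for $0<\delta<1$ and small $r$, the ball of radius $r$ lies between $\{N_h\le(1-\delta)r\}$ and $\{N_h\le(1+\delta)r\}$. For small $r$ its disagreement region then lies between the two sets

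$$\big\{x:\ |f(x,h)|\le r\big((1\pm\delta)N_h^*(a(x))\pm\delta\big)\big\}.$$

Now use (1) and let $\delta\to0$. ■

By Lemma 12, every $L^1$ norm has a canonical inner product and an even probability measure $\nu$ on the unit sphere such that

$$N(v)=\int|a\cdot v|\,d\nu(a),\qquad\int aa^T\,d\nu(a)=I/m.\tag{2}$$

Both depend continuously on $N$. We call $\nu$ the *normalized measure*, and put $E(\nu)=\iint|a\cdot b|\,d\nu\,d\nu$. We include a proof of the known bounds, with the lower one following [BC20, DL23], because we need the cases of equality.

**Lemma 4** *For $m\ge2$,*

$$\gamma_m\le 2/E(\nu)\le\vartheta(N)\le2m.$$

*If $E(\nu)=2/\gamma_m$, then $\nu$ is uniform on the unit vectors of $L$ equiangular lines. Conversely, if unit vectors $a_1,\dots,a_L$ span distinct equiangular lines, then the norm $\sum_i|a_i\cdot v|$ has $\vartheta=\gamma_m$. Finally, $\vartheta(N)=2m$ exactly when $\nu$ is supported on $m$ orthogonal lines.*

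**Proof:** By (2), $N(v)\ge\int(a\cdot v)^2\,d\nu/|v|=|v|/m$. So $N^*(a)\le m$ for unit $a$, with equality only if every vector in the support is parallel or orthogonal to $a$. This proves the claims about $2m$. Also $N^*(a)\ge1/N(a)$, so Jensen's inequality gives $\vartheta\ge2/E$.

Let $t=|a\cdot b|$ and $\alpha=(m+2)^{-1/2}$. By (2), $\iint t^2=1/m$. The integral $\iint t^4$ is the squared norm of the tensor $\int a^{\otimes4}d\nu$. Averaging over the orthogonal group can only decrease this norm, so $\iint t^4$ is at least its value $3\alpha^2/m$ for the uniform measure. On $[0,1]$ we have

$$(t-\alpha)^2\ge\frac{(t^2-\alpha^2)^2}{(1+\alpha)^2},$$

with equality only at $\alpha$ and $1$. Integration yields

$$2\alpha E\le\Big(\frac1m+\alpha^2\Big)\Big(1-\frac{\alpha^2}{(1+\alpha)^2}\Big),$$

which simplifies to $E\le2/\gamma_m$.

If equality holds, the support consists of lines with common cosine $\alpha$. Their weights $w_i$ satisfy $1/m=\alpha^2+(1-\alpha^2)\sum w_i^2$, that is, $\sum w_i^2=1/L$. There are at most $L$ lines, so there are exactly $L$, with equal weights.

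Conversely, take $L$ equiangular lines with common cosine $\beta$. The matrices $a_ia_i^T$ have Gram matrix $(1-\beta^2)I+\beta^2\mathbf 1\mathbf 1^T$, so they form a basis of the symmetric matrices. Expanding $I$ in this basis gives $\sum_i a_ia_i^T=(L/m)I$, and then $\beta=\alpha$. It follows that $\sum_j\operatorname{sgn}(a_i\cdot a_j)a_j$ is parallel to $a_i$. For $N(v)=\sum_j|a_j\cdot v|$, this vector must be $N(a_i)a_i$. Thus $N(v)\ge N(a_i)\,a_i\cdot v$ for all $v$, and $N^*(a_i)=1/N(a_i)$. Therefore

$$\vartheta(N)=\frac{2L}{1+(L-1)\alpha}=\gamma_m.\qquad■$$

#### 3.1.1 Example: Ellipsoids and Translates

The value $2m$ requires $\nabla_hf$ to lie on only $m$ lines along the whole boundary. For centered axis oriented ellipsoids this gradient is proportional to $(x_i^2/h_i^3)_i$, which takes a continuum of directions when $m\ge2$. Their limiting coefficient is thus strictly smaller than the value $2m$ stated in [Fri09].

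Lemma 4 also identifies the easiest solid to locate.

**Corollary 5** *Consider the translates $K+h$ of a convex body $K\subset\mathbb R^3$, for $h$ in a bounded open set, under the uniform distribution on a box containing them all. Then $\overline\theta_c\ge3(\sqrt5-1)$. For centrally symmetric $K$, equality holds exactly when $K$ is an affine image of the regular dodecahedron.*

**Proof:** We use standard facts about the surface area measure $S_K$ [Sch14]. The volume of $K\Delta(K+v)$ is $N(v)+o(|v|)$, where $N(v)=\int|u\cdot v|\,dS_K(u)$. If $B$ is the unit ball of $N$, the outer and inner parallel bodies of $K$ with respect to $rB$ differ in volume by $2r\int N^*dS_K+o(r)$. Hence $\overline\theta_c=\vartheta(N)\ge\gamma_3=3(\sqrt5-1)$.

Six equiangular lines in $\mathbb R^3$ are the face normals of a regular dodecahedron [LS73]. For symmetric $K$, the norm $N$ determines $S_K$, and $S_K$ determines $K$ up to translation. The case of equality now follows from Lemma 4. ■

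### 3.2 Surfaces

When $m=2$, the best measure lies on three equally spaced lines and has a nonzero sixth Fourier coefficient. We will show that topology forces this coefficient to vanish at some target. First we find the cost of its vanishing, using the linear programming method of [DGS77].

**Lemma 6** *If a probability measure $\nu$ on the circle satisfies $\int e^{2it}d\nu=\int e^{6it}d\nu=0$, then $E(\nu)\le(1+\sqrt5)/5$.*

**Proof:** Let $u_j=\cos^2(j\pi/5)$. Let $R$ be the polynomial of degree at most four which agrees with $\sqrt u$ at $1$, and agrees with it to first order at $u_1$ and $u_2$. The fifth derivative of $\sqrt u$ is positive. By the interpolation error formula, $\sqrt u-R(u)$ has the sign of $(u-1)(u-u_1)^2(u-u_2)^2$. Therefore

$$|\cos t|\le T(t):=R(\cos^2t)=\sum_{k=0}^4b_k\cos2kt .$$

The leading coefficient of $R$ is a fourth divided difference of $\sqrt u$, which is negative. So $b_4<0$.

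At the five points $t_j=j\pi/5$, $-2\le j\le2$, we have $T(t_j)=\cos t_j$ and $T'(t_j)=-\sin t_j$. Discrete orthogonality gives

$$5b_0=\sum_jT(t_j)=1+\sqrt5,$$

$$\tfrac52(b_2+b_3)=\sum_jT(t_j)\cos4t_j=1-\tfrac{\sqrt5}2,$$

$$-10b_2+15b_3=\sum_jT'(t_j)\sin4t_j=\tfrac{\sqrt5}2 .$$

Thus $b_2=(12-7\sqrt5)/50<0$. Finally,

$$E(\nu)\le\iint T(s-t)\,d\nu\,d\nu=\sum_{k=0}^4b_k\Big|\int e^{2ikt}d\nu\Big|^2\le b_0,$$

since the terms $k=1,3$ vanish and the terms $k=2,4$ are nonpositive. ■

**Theorem 7** *Every field on a closed surface with $\chi(H)\ne0$ has a point at which $\vartheta(N_h)\ge\frac52(\sqrt5-1)$.*

**Proof:** Passing to the orientation cover if necessary, we may assume that $H$ is oriented. The canonical inner products then make the cotangent bundle a complex line bundle, with Euler number $\pm\chi(H)$. Taking tensor powers over $\mathbb C$, the map

$$h\mapsto\int a^{\otimes6}\,d\nu_h(a)$$

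is a continuous section of a line bundle with Euler number $\pm6\chi(H)\neq0$. It vanishes at some $h$, and there $\int e^{6it}d\nu_h=0$. Also $\int e^{2it}d\nu_h=0$, by (2). Lemmas 4 and 6 give $\vartheta(N_h)\ge10/(1+\sqrt5)=\frac52(\sqrt5-1)$. ■

## 4 Tools for Constructing Easy Hypothesis Classes

We first show that it is enough to construct fields. We then give two constructions, one for surfaces and one for high dimensions.

### 4.1 From Fields to Learning Problems

There are two difficulties. A given field need not come from a learning problem, and it says nothing about large radii. We handle the first with rapid oscillations, as in Nash's embedding theorem [Nas54]. We handle the second by taking the parity of many independent copies of a problem.

**Theorem 8** *Let $(N_h)$ be a field on $H$, and let $\theta>\max_h\vartheta(N_h)$. There is a smooth problem on $H$ with $\theta(C)\le\theta$, in which $X$ is a box, the distribution is uniform and $f$ is $C^\infty$.*

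**Proof:** Choose $\theta_1$ strictly between $\max_h\vartheta(N_h)$ and $\theta$. Note that $\theta_1>2$. Fix a smooth Riemannian metric on $H$.

*Step 1: an embedding.* At any one point, $N_h$ can be approximated by a finite sum $\sum_i|d\psi_i\cdot v|$, where the $\psi_i$ are smooth functions on $H$. The approximation persists nearby. By a partition of unity, the whole field is approximated, uniformly on unit vectors, by a finite sum of terms $w\,|d\psi\cdot v|$ with $w\ge0$ smooth. For each term introduce the $n$ functions

$$\phi_l=\frac{\pi w}{2n\lambda}\sin\Big(\lambda\psi+\frac{\pi l}n\Big),\qquad l=1,\dots,n.$$

The sum $\frac\pi{2n}\sum_l|\cos(s+\pi l/n)|$ tends to $1$ uniformly in $s$, and the terms involving $dw$ contribute $O(1/\lambda)$ in total. So $\sum_l|d\phi_l\cdot v|$ tends uniformly to $w|d\psi\cdot v|$ as $n,\lambda\to\infty$.

Collect all these functions and append a small multiple of an embedding of $H$. By continuity of $\vartheta$ and compactness, we obtain a smooth embedding $(\phi_1,\dots,\phi_J)$ for which $N'_h(v)=\sum_j|d\phi_j\cdot v|$ satisfies $\max_h\vartheta(N'_h)<\theta_1$. After a common rescaling and the addition of constants, the ranges of the $\phi_j$ are disjoint closed intervals in $(0,1)$, of total length less than $1/2$.

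For $B\subseteq H$ write $\operatorname{osc}_B=\sup_B-\inf_B$, and put

$$\rho(h,h')=\sum_j|\phi_j(h)-\phi_j(h')|,\qquad \Delta(B)=\sum_j\operatorname{osc}_B\phi_j .$$

Since we have an embedding, $\rho$ is comparable to the Riemannian distance. If $\rho(h,h')\le s$, Taylor's formula therefore gives

$$|\phi_j(h')-\phi_j(h)|\le s\,(N'_h)^*(d\phi_j)+O(s^2),$$

uniformly in $h$. So there is $s_0\in(0,1/\theta_1)$ such that

$$\Delta(B)\le\theta_1s\quad\text{whenever $B$ lies in a $\rho$-ball of radius } s\le s_0.\tag{3}$$

*Step 2: parity.* Let $F(s)=\frac12\big(1-(1-2s)^k\big)$, which is increasing on $[0,1/2]$. Choose $k$ so large that $F(s_0)\ge1/\theta_1$, and choose $\epsilon>0$ with $\theta_1\le(1-\epsilon)\theta$.

For $x\in\mathbb R$ put $g_0(x,h)=\prod_j\operatorname{sgn}(x-\phi_j(h))$. Let $g$ be its convolution in $x$ with a smooth probability density on $[-\eta,\eta]$. We take $\eta$ small enough that the $\eta$-neighborhoods of the ranges of the $\phi_j$ are disjoint and lie in $(0,1)$. Then $g$ is smooth in $(x,h)$, and

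$$\tfrac12\int_0^1|g(x,h)-g(x,h')|\,dx=\rho(h,h').$$

For $z\in[0,1]^k$ let $G(z,h)=\prod_ig(z_i,h)$, and define $G_0$ from $g_0$ in the same way. Our problem is

$$X=[0,1]^k\times[-2,2],\qquad f((z,t),h)=t-G(z,h).$$

It satisfies transversality, and

$$2d(h,h')=\tfrac12\int|G(z,h)-G(z,h')|\,dz,\qquad 2P[DIS(B)]=\tfrac12\int\operatorname{osc}_BG\,dz .$$

The function $G_0(z,\cdot)$ is constant on $B$ unless some $z_i$ falls in a set of length $\Delta(B)$. Since $G$ is an average of translates of $G_0$,

$$2P[DIS(B)]\le1-(1-\Delta(B))^k.\tag{4}$$

We claim that for small $\eta$ and all $h,h'$,

$$2d(h,h')\ge(1-\epsilon)F(\rho(h,h')).\tag{5}$$

Let $s=\rho(h,h')$. Outside a set of length at most $s+2J\eta$, we have $g(x,h)=g(x,h')=\pm1$. Integrating only over those $z$ with exactly one coordinate in this set gives

$$2d(h,h')\ge ks\,(1-s-2J\eta)^{k-1}.$$

As $F(s)\le ks$, there is $s_1>0$ such that (5) holds whenever $s,\eta\le s_1$.

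For larger $s$, note that $G_0(\cdot,h)$ and $G_0(\cdot,h')$ differ with probability exactly $F(s)$. For each hypothesis, $G=G_0$ outside a set of measure at most $2Jk\eta$. Hence $2d(h,h')\ge F(s)-4Jk\eta$, which proves (5) for $s\ge s_1$ once $\eta$ is small.

By (5), $d$ is at least a constant times the Riemannian distance. So the problem is non-degenerate and has no clones.

*Step 3: all radii.* Let $B$ be the $d$-ball of radius $r$ about $h$, and let $s=\max_{h'\in B}\rho(h,h')>0$. By (4) and (5),

$$\frac{P[DIS(B)]}r\le\frac{1-(1-\Delta(B))^k}{(1-\epsilon)F(s)}.$$

If $s>s_0$, the numerator is at most $1\le\theta_1F(s)$. If $s\le s_0$, we use (3), the concavity of $1-(1-u)^k$, and $\theta_1>2$. These bound the numerator by

$$1-(1-\theta_1s)^k\le\tfrac{\theta_1}2\big(1-(1-2s)^k\big)=\theta_1F(s).$$

In both cases the ratio is at most $\theta$. ■

Since $\overline\theta_c\le\theta_c$, Lemma 3 and Theorem 8 give

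$$\Theta(H)=\inf_{\text{problems}}\ \sup_c\overline\theta_c=\inf_{\text{fields}}\ \max_h\vartheta(N_h).\tag{6}$$

### 4.2 A Square of Decagons

Call a planar norm *hexagonal* if it has the form $|a\cdot v|+|b\cdot v|+|(a+b)\cdot v|$ with $a,b$ independent. These norms have $\vartheta=3$, by Lemma 4. They form the space $GL_2^+(\mathbb R)/\mathbb Z_6$, which deformation retracts to a circle by polar decomposition. To find the class of a loop, follow one of the six vectors $\pm a,\pm b,\pm(a+b)$ and count how many places it advances, a full turn counting as six.

**Lemma 9** *Every loop of hexagonal norms can be contracted through $L^1$ norms with $\vartheta\le\frac52(\sqrt5-1)$.*

**Proof:** It suffices to contract a generator. For $(x,y)\in[0,1]^2\setminus\{(1,1)\}$, put

$$(\lambda_0,\dots,\lambda_4)=\Big(\frac{1-y}{1-xy},\ \frac{1-x}{1-xy},\ x,\ 1-xy,\ y\Big),$$

$$p_0=(1,0),\quad p_1=(\lambda_1,\lambda_0),\quad p_2=(0,1),\quad p_3=(-x,1),\quad p_4=(-1,y),$$

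and let $p_{j+5}=-p_j$. Substitution shows that $p_{j+1}-p_j=\lambda_jp_{j+3}$ for $0\le j\le4$. Define

$$N_{x,y}(v)=\tfrac12\sum_{j=0}^4|(p_{j+1}-p_j)\cdot v|=\tfrac12\sum_{j=0}^4\lambda_j|p_{j+3}\cdot v| .$$

The vector $2p_i=p_i-p_{i-5}$ is a sum of five consecutive differences, so $|p_i\cdot v|\le N_{x,y}(v)$. Thus $N_{x,y}$ is a norm and $N_{x,y}^*(p_i)\le1$. It follows that

$$\vartheta(N_{x,y})\le\sum_j\lambda_j=3+\frac{xy(1-x)(1-y)}{1-xy}.$$

The last fraction is familiar from [Beu79]. With $t=\sqrt{xy}$ it is at most $t^2(1-t)/(1+t)$, whose maximum is $(5\sqrt5-11)/2$, attained at $t=(\sqrt5-1)/2$. Hence $\vartheta(N_{x,y})\le\frac52(\sqrt5-1)$.

Explicitly,

$$2N_{x,y}(v)=\lambda_0|v_2-xv_1|+\lambda_1|v_1-yv_2|+x|v_1|+|(1-x)v_1+(1-y)v_2|+y|v_2|.$$

As $(x,y)\to(1,1)$, the sum $\lambda_0+\lambda_1=1+\frac{(1-x)(1-y)}{1-xy}$ tends to $1$. So the family extends continuously to the closed square. On the boundary, $2N_{x,y}$ is hexagonal, with the following three vectors.

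| Side | Vectors |
|---|---|
| $y=0$ | $(1,0),\ (1-x,1),\ (-x,1)$ |
| $x=1$ or $y=1$ | $(1,0),\ (0,1),\ (-1,1)$ |
| $x=0$ | $(1,1-y),\ (0,1),\ (-1,y)$ |

Go around the square counterclockwise from the origin. The first vector stays at $(1,0)$ along three sides, and along the fourth it moves straight to $(1,1)$. It has advanced exactly one place. The boundary loop is therefore a generator, and the square contracts it. ■

### 4.3 Nearly Trivial Bundles

A tangent bundle need not be trivial, but at each point a generic attempt to trivialize it fails in only a few directions. We pay for those directions separately. Let $\vartheta_m$ be the infimum of $\vartheta$ over $L^1$ norms on $\mathbb R^m$.

**Lemma 10** *For every $H$,*

$$\Theta(H)\le\vartheta_m+\sqrt{2\pi}\,m^{1/4}.$$

*Moreover, $\vartheta_m\le2(q+1)$ for every prime $q\ge\sqrt m$.*

**Proof:** The $m\times m$ matrices of corank $k$ form a submanifold of codimension $k^2$. By the transversality theorem [Hir76], there is a smooth family of linear maps $A_h:T_hH\to\mathbb R^m$ with $\dim\ker A_h\le\sqrt m$ everywhere. Take an $L^1$ norm $N$ on $\mathbb R^m$ and a Riemannian metric on $H$, and put

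$$N_h(v)=N(A_hv)+\eta|v|.$$

This is a field, since $|v|=\sqrt{\pi/2}\;\mathbb E|\xi\cdot v|$ for a standard Gaussian vector $\xi$.

We have $N_h^*(A_h^Ta)\le N^*(a)$, so the first summand contributes at most $\vartheta(N)$ to $\vartheta(N_h)$. The second contributes

$$W_\eta(h)=\sqrt{2\pi}\;\mathbb E\max\{\xi\cdot w:\ \eta^{-1}N(A_hw)+|w|\le1\}.$$

As $\eta\downarrow0$, the constraint set decreases to the unit ball of $\ker A_h$. So $W_\eta(h)$ decreases to a limit which is at most $\sqrt{2\pi\dim\ker A_h}\le\sqrt{2\pi}\,m^{1/4}$. For $\epsilon>0$, the open sets $\{W_\eta<\sqrt{2\pi}\,m^{1/4}+\epsilon\}$ increase and cover $H$, so one of them is all of $H$. By (6), this proves the first claim.

For the second we use signed lines of a projective plane, in the spirit of the Steiner frames of [FMT12]. Index the coordinates of $\mathbb R^{q^2+q+1}$ by the points of the plane of order $q$. Let $b$ be the indicator of a uniformly random line, with independent random signs on its entries, and put $N(v)=\mathbb E|b\cdot v|$.

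Fix a possible value $a$ of $b$, and choose $i$ uniformly from the intersection of the supports of $a$ and $b$. Then $i$ is uniform on the support of $a$ and independent of the signs, so $\mathbb E[a_ib_i\,b]=a/(q+1)$. Hence $a\cdot v\le(q+1)N(v)$, and $\vartheta(N)\le2(q+1)$. Restriction to an $m$-dimensional subspace can only decrease the dual norms, and therefore $\vartheta$. ■

## 5 Proof of the Main Theorem

**Proof of Theorem 2:** Formula (6) gives the last sentence of the theorem and the value for the circle. With Lemma 4 it also gives $\Theta(H)\ge\gamma_m$.

*Part 1.* On a Riemannian surface, a nonzero tangent vector determines three equally spaced lines, and hence a hexagonal norm. No orientation is needed for this. If $\chi(H)=0$, there is a vector field without zeros, so $\Theta(H)=\gamma_2=3$.

Otherwise, take a vector field whose zeros lie inside one coordinate disk. This gives hexagonal norms outside the disk, and Lemma 9 extends them across it. So $\Theta(H)\le\frac52(\sqrt5-1)$, and Theorem 7 gives equality.

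*Part 2.* We use standard facts about Stiefel–Whitney classes [MS74]. Let $\Lambda$ be the orientation line bundle of $H$. The rank three bundle $TH\otimes\Lambda$ is orientable. Its second class is $w_2(H)+w_1(H)^2$, which vanishes on a closed 3-manifold by Wu's formula. Since $\pi_2(SO(3))=0$, the bundle is trivial.

Lines in $T_hH\otimes\Lambda_h$ correspond to lines in $T_hH$, and a metric on $\Lambda$ transfers inner products. Six fixed equiangular lines in $\mathbb R^3$ therefore give a field with $\vartheta=\gamma_3=3(\sqrt5-1)$ everywhere.

*Part 3.* For large $x$ there is a prime in $[x-x^{0.525},x]$ [BHP01]. So Lemma 10 applies with $q=\sqrt m+O(m^{0.2625})$.

*Part 4.* A field of $L$ equiangular lines gives $\Theta(H)=\gamma_m$, by Lemma 4 and (6).

Conversely, suppose that there are fields with $\max_h\vartheta(N_h)$ arbitrarily close to $\gamma_m$. Let $\mathcal M$ be the set of uniform measures on systems of $L$ equiangular lines in $\mathbb R^m$. The even probability measures on the sphere with second moment $I/m$ form a weakly compact set, on which $E$ is continuous. By Lemma 4, $\mathcal M$ is nonempty. Moreover, we can choose a field all of whose normalized measures, read in any orthonormal frames, lie in a prescribed neighborhood of $\mathcal M$.

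Only finitely many Gram matrices are possible, so $\mathcal M$ is a finite union of $O(m)$-orbits. The equivariant map $\nu\mapsto\int a^{\otimes2L}d\nu$ is injective on $\mathcal M$, because the nonnegative form $\prod_i(|a|^2-(a\cdot a_i)^2)$ vanishes exactly on the lines spanned by the $a_i$. The image of $\mathcal M$ is a finite disjoint union of compact smooth orbits. Near this image the nearest point projection is unique, continuous and equivariant. Applying it at each $h$ gives the required field of lines, for the metric formed by the canonical inner products. ■

### Example: Linear Separators and $S^m$

Homogeneous linear separators in $\mathbb R^{m+1}$ have $H=S^m$. Under the uniform distribution on the sphere, each $N_h$ is Euclidean, and

$$\overline\theta_c=2\sqrt\pi\;\Gamma\big(\tfrac{m+1}2\big)\big/\Gamma\big(\tfrac m2\big).$$

This compares with the optimum as follows.

| $m$ | Linear separators | $\Theta(S^m)$ |
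|---|---|---|
| $2$ | $\pi=3.141\ldots$ | $\frac52(\sqrt5-1)=3.090\ldots$ |
| $3$ | $4$ | $3(\sqrt5-1)=3.708\ldots$ |
| $7$ | $32/5$ | $28/5$ |
| large | $(1+o(1))\sqrt{2\pi m}$ | $(2+o(1))\sqrt m$ |

In fact, *$\Theta(S^m)=\gamma_m$ exactly when $m=1,3$ or $7$.* For $m\ge2$ the sphere is simply connected, so a field of $L$ equiangular lines is spanned by global unit vector fields. Their Gram matrix is constant and has rank $m$, so $m$ of them trivialize the tangent bundle. This is possible only for $m=3,7$ [BM58, Ker58]. In those two dimensions the sphere is parallelizable and the lines exist.

## 6 Conclusions

Smoothness bounds the disagreement coefficient from below as well as from above. The best value is about $2\sqrt m$ on every compact manifold. The topology of the manifold adds at most $\sqrt{2\pi}\,m^{1/4}$ to the best value at a single target, and on surfaces we have found this cost exactly.

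Several questions remain. We do not know whether the infimum is attained on surfaces with $\chi\ne0$. We also do not know whether the cost of topology, $\Theta(H)-\vartheta_m$, can grow without bound. Exact values in dimension four would require $\vartheta_4$, which is closely related to the maximal projection constant in that dimension.

Lastly, the parity construction uses an instance space of high dimension. It would be interesting to know the best value of $\theta(C)$ when the instance space is prescribed as well.

## A Lemmas

Both lemmas are standard. We record them because continuity is essential to our argument.

**Lemma 11** *Let $\varphi$ be even, continuous and positively homogeneous of degree one. Then $\int\varphi\,d\mu$ depends only on the $L^1$ norm $N$ represented by $\mu$. It is jointly continuous in $(\varphi,N)$ for uniform convergence on unit spheres. In particular, $\vartheta$ is well defined and continuous.*

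**Proof:** Fix a Euclidean structure. The claim is immediate for linear combinations of the functions $a\mapsto|a\cdot v|$. By injectivity of the cosine transform [Sch14, Section 3.5], these are dense in the even continuous functions on the sphere. The integral $\int|a|\,d\mu$ is a constant times the spherical average of $N$, so it is locally bounded in $N$. The claim follows by approximation. ■

**Lemma 12 (Lewis)** *Every $L^1$ norm has an inner product and an even probability measure satisfying (2). They can be chosen continuously in $N$, and compatibly with linear isomorphisms.*

**Proof:** Minimize $\int\sqrt{Q(a)}\,d\mu$ over positive definite quadratic forms of determinant one. If $Q$ has largest eigenvalue $\lambda$, with unit eigenvector $e$, the integral is at least $\sqrt\lambda\,N(e)$. So minimizers exist, and they stay in a compact set as $N$ varies locally.

In a suitable basis, any two distinct such forms lie on a curve $Q_s(a)=\sum_ie^{s\tau_i}a_i^2$, with $\sum\tau_i=0$ and $\tau\neq0$. The function $s\mapsto\sqrt{Q_s(a)}$ is log-convex and analytic, so it is strictly convex unless it is constant. It is constant only for $a$ in a proper subspace, which cannot carry $\mu$. The minimizer is therefore unique, and it is continuous in $N$ by Lemma 11.

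Rescale the minimizer so that $\int|a|\,d\mu=1$ in the resulting inner product. This removes the dependence on the choice of determinant. Let $\nu$ be the symmetrized image of $|a|\,d\mu$ under $a\mapsto a/|a|$. Stationarity gives $\int a^TSa\,d\nu=0$ for all symmetric $S$ of trace zero, which proves (2). Weak continuity of $\nu$ follows from Lemma 11. ■
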